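\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\X{\mathbf{x}}
\def\D{\mathcal{D}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\I{\mathbf{1}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{\Large Homeostasis in predictive inference for a targeted individual under a correct Bayesian model: a tale of the Jackknife-plus with posterior sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

This note asks when the Jackknife-plus interval of nominal level $1-\alpha$ is valid for a specified individual, who may lie anywhere relative to the training data. We work with additive IID errors and arbitrary covariates. There are three messages.
\begin{itemize}
\item A correct model fitted by a point estimate can give zero coverage. Suppose instead that each leave-one-out fit is a draw from the posterior, and that the error law is known and has a positive density. Then the coverage, averaged over the prior, is at least $1-2\alpha-o(1)$, {\it uniformly over all priors, designs and individuals}. The factor $2$ is sharp, and it drops to $1$ for Gaussian processes with normal errors. The same interval keeps its usual IID guarantee when the model is wrong.
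\item For arbitrary error laws, any learner that samples from confidence distributions for the contrasts of the regression function has miscoverage at most $2\alpha\{1+\log(1/\alpha)\}+o(1)$. The logarithm is necessary even for posterior samplers, if the error law may vary with the sample size.
\item Take a compact model, such as a neural network with bounded weights, and a known, continuous and positive error density. Then some prior, depending on the design, the individual and the level, gives coverage at least $1-2\alpha-o(1)$ at {\it every} true parameter value.
\end{itemize}

\section{Introduction}

Xie and Zheng \cite{XZ} describe a {\it homeostasis} property of the Jackknife-plus method \cite{JK}. When the test case is an IID draw from the training population, the bias of a wrong model is offset by a shift in its residuals, and the coverage stays above $1-2\alpha$. Their real concern is the other case, such as a patient who is much sicker than those in the database. They argue from simulations that a correct and well estimated model restores validity there. Their Table~3 also records something they call peculiar. With the right network fitted by an off-the-shelf routine, the average interval length doubles under the shift, from $4.6$ to $9.3$, and the coverage survives.

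Existing guarantees for the Jackknife-plus do not reach this case. The extensions beyond exchangeability need a likelihood ratio between the test and training covariates \cite{TBCR,JAWS}, or pay a total variation penalty \cite{Beyond}. Neither is informative for an individual outside the training support. Some assumption on the model is unavoidable \cite{Limits}. Permutation methods such as \cite{Guan} handle fixed designs, but they are different procedures and rely on linearity. Bayesian models have been combined with conformal prediction to gain efficiency under exchangeability \cite{BV,FH,Hoff}, and experiments show that conformal calibration can damage the coverage of a Bayesian network under shift \cite{SK}.

We show that the Jackknife-plus formula needs no modification. What has to change is the learner, which should return a random draw that reflects its uncertainty. Our main result, Theorem~\ref{thm:main}, recovers the bound $1-2\alpha$ at every individual, up to a vanishing remainder, for posterior sampling under a correct prior and a known positive error density. It involves no condition on dimension, smoothness, identifiability, consistency or overlap. The contribution is thus a guarantee for the existing procedure, with no weights and no second interval to merge.

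The result does not follow from the validity of Bayesian prediction. In this generality the Jackknife-plus interval can be far from the posterior predictive interval. Moreover, the conclusion fails for some error laws that vary with the sample size (Theorem~\ref{thm:log}). The key step is a stability property of posteriors that holds for every prior (Lemma~A1).

We also use the classical fact that an average of $p$-values is valid up to a factor of two \cite{Ru,Meng}. Gasparin \cite{Gas} has recently interpreted the Jackknife-plus in related terms for exchangeable data. Perturbing the observation channel to control a posterior is familiar from the pinning method \cite{Mon}. Lemma~A1 differs in that its conclusion concerns the unperturbed channel.

Section 2 gives the general results. Section 3 treats linear, Gaussian process and neural network models, and Section 4 concludes. The proofs are in the Supplementary.

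\section{Targeted prediction with a randomized learner}

Write $(\X_0,y_0)=(\X_{new},y_{new})$. Except where we discuss the IID case, we assume
\begin{equation}\label{eq:model}
y_i=\mu(\X_i)+\epsilon_i,\qquad \epsilon_i\overset{iid}{\sim}F,\qquad i=0,1,\dots,n,
\end{equation}
where $\X_0,\dots,\X_n$ are fixed points of an arbitrary set. Random covariates that are independent of $\mu$ and the errors are covered by conditioning. When $\mu$ or $F$ is random, (\ref{eq:model}) holds conditionally on them. Throughout, $n\ge3$ and $0<\alpha<1$.

\subsection{Jackknife-plus intervals and the failure of point estimates}

Let $\D_{-i}$ be the training data without case $i$. A {\it randomized learner} turns $\D_{-i}$ into a random function $f_i$, using fresh randomness for each $i$. Define
\begin{equation}\label{eq:V}
V_i=f_i(\X_{new})+y_i-f_i(\X_i),\qquad Q_n(y)=\frac1n\sum_{i=1}^n\I\{V_i\le y\}.
\end{equation}
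The function $Q_n$ is the predictive distribution used in \cite{XZ}. The Jackknife-plus interval is
$$
C_\alpha=[V_{(k)},V_{(n+1-k)}],\qquad k=\lfloor (n+1)\alpha/2\rfloor ,
$$
with $C_\alpha=\mathbb R$ if $k=0$. If $y\notin C_\alpha$, then $Q_n(y)<\alpha/2$ or $Q_n(y)>1-\alpha/2$.

If the $n+1$ cases are IID and the learner ignores the order of its data, then
\begin{equation}\label{eq:iid}
\P(y_{new}\in C_\alpha)\ge1-2\alpha
\end{equation}
whatever model is used \cite{JK,XZ}. We recall the argument, which allows randomization. For each pair of cases, run the learner once on the other $n-1$, and declare the case with the strictly larger residual the winner. If $a$ cases each fail to win at most $k-1$ times, then $a(a-1)/2\le a(k-1)$, so $a\le 2k-1$. By exchangeability, $y_{new}$ lies above $C_\alpha$ with probability at most $(2k-1)/(n+1)\le\alpha$. The lower side is the same.

For a targeted individual, a correct model and an efficient estimator are not enough.

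\begin{example}
Let $\mu(x)=\beta x$, let the errors be normal, and take $x_1=\dots=x_n=1$ and $x_{new}=n$. Least squares gives $V_i=(n-1)\bar y_{-i}+y_i=\sum_{j=1}^ny_j$ for every $i$. When $k\ge1$, the interval is a single point and its coverage is zero.
\end{example}

More generally, suppose that $\mu(\X)=\X^T\beta$ and $f_i(\X)=\X^Tb_i$, and let $\X_{new}=t\mathbf v$ with $t\to\infty$. Then $V_i/t\to\mathbf v^Tb_i$ and $y_{new}/t\to\mathbf v^T\beta$. By Fatou's lemma, coverage $1-\gamma$ at all individuals forces the percentile interval of $\mathbf v^Tb_1,\dots,\mathbf v^Tb_n$ to be a level-$(1-\gamma)$ confidence interval for $\mathbf v^T\beta$. The variation among the fits must therefore carry the uncertainty of estimation.

\subsection{Validity under posterior sampling}

Given a prior $\Pi$ for $\mu$, the {\it posterior sampler} draws $f_i$ from the conditional law of $\mu$ given $\D_{-i}$. It ignores the order of its data, so (\ref{eq:iid}) holds for IID data even if the prior and the likelihood are both wrong. When they are right, the IID assumption can be dropped.

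\begin{thm}\label{thm:main}
Let $F$ be known and have a density that is positive on $\mathbb R$. There is a sequence $\delta_n\to0$, depending only on $F$, with the following property. For every prior $\Pi$, all $\X_1,\dots,\X_n,\X_{new}$ and every $\alpha$, if $\mu\sim\Pi$ and the learner is the posterior sampler, then
$$
\P(y_{new}\in C_\alpha)\ge1-2\alpha-\delta_n .
$$
For normal errors of any variance, one may take $\delta_n=4n^{-1/6}$. For every such $F$ and every $\alpha\le1/2$, there is a sequence of priors along which the coverage tends to $1-2\alpha$.
\end{thm}

The probability is over $\mu$, the errors and the draws. To see the mechanism, define the contrast $\Delta_i(f)=f(\X_{new})-f(\X_i)$. Then
\begin{equation}\label{eq:key}
V_i-y_{new}=\{\Delta_i(f_i)+\epsilon_i\}-\{\Delta_i(\mu)+\epsilon_0\}.
\end{equation}
Given $\D_{-i}$, the two terms in braces are independent and have the same law. In the IID case, the balance comes from exchanging the test case with a training case. Here it comes from exchanging the truth with the fit.

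If $\epsilon_i$ and $f_i$ could be averaged out of the $i$th comparison, $Q_n(y_{new})$ would become an average of $n$ uniform variables. The difficulty is that $\epsilon_i$ also enters the other $n-1$ fits, and an arbitrary posterior may react sharply to a single observation. We show that redrawing the {\it error} of a typical observation has little effect, even when deleting that observation has a large one.

The difficulty disappears when the calibration cases are kept out of all the fits. That costs data, but it gives a bound with no remainder.

\begin{prop}\label{prop:split}
Hold out $B$ cases. For each of them, draw a separate $f_i$ from the learner trained on the remaining $n-B$ cases, and form $V_i$ as in (\ref{eq:V}). For integers $1\le l\le (B+1)/2$,
$$
\P\big(V_{(l)}\le y_{new}\le V_{(B+1-l)}\big)\ge1-\frac{2(2l-1)}{B+1}
$$
in each of two settings: (a) all $n+1$ cases are IID and the learner is arbitrary; (b) model (\ref{eq:model}) holds with any known $F$, $\mu\sim\Pi$, and the learner is the posterior sampler.
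\end{prop}

For example, the range of $39$ such values is a $95\%$ predictive interval in both settings.

\subsection{Arbitrary errors and confidence distributions}

Now let $(\mu,F)$ be fixed or random, and let $F$ be arbitrary and possibly unknown. Write $\pi_i$ for the law of $\Delta_i(f_i)$ given $\D_{-i}$, and put
$$
R_i^+=\pi_i\big([\Delta_i(\mu),\infty)\big),\qquad R_i^-=\pi_i\big((-\infty,\Delta_i(\mu)]\big).
$$
We call the learner a {\it confidence sampler} if $\P(R_i^\pm\le t)\le t$ for all $i$ and all $t\in[0,1]$. For fixed $(\mu,F)$, this says that $\pi_i$ is a possibly conservative confidence distribution \cite{XS} for $\Delta_i(\mu)$. When $(\mu,F)$ is drawn from a prior, its posterior sampler has this property. Prediction from a confidence distribution and a specified error model was developed in \cite{SLX}. In (\ref{eq:V}), the residuals take the place of the error model.

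Let $\psi(t)=t\{1+\log(1/t)\}$ for $0<t\le1$, let $\psi(t)=1$ for $t>1$, and let $\eta_n=\sqrt{(\log n)/n}$.

\begin{thm}\label{thm:log}
(a) Under (\ref{eq:model}), every confidence sampler satisfies
$$
\P(y_{new}\notin C_\alpha)\le2\psi(\alpha+\eta_n)+6\eta_n .
$$
(b) For every $\alpha$, there are priors $\Pi_n$ and known error laws $F_n$ with positive densities such that, with $\mu\sim\Pi_n$ and the posterior sampler,
$$
\liminf_{n\to\infty}\P(y_{new}\notin C_\alpha)\ge\frac{\alpha\log(1/\alpha)}{200}.
$$
\end{thm}

Thus, as $\alpha\to0$, the limiting worst-case miscoverage over all error laws has exact order $\alpha\log(1/\alpha)$. In particular, the remainder in Theorem~\ref{thm:main} cannot be made uniform in $F$, even if $2$ is replaced by a larger constant. We have not optimized the constant $200$.

\subsection{Validity and efficiency}

Theorem~\ref{thm:main} applies even when the model is too large to be learned. When the information gained per observation is small, the whole predictive distribution is close to the Bayesian one.

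\begin{prop}\label{prop:eff}
Let $(\mu,F)$ be drawn from a prior, let the learner be its posterior sampler, and let $I_n$ be the mutual information between $(\mu,F)$ and $(y_1,\dots,y_n)$. Let $G$ be the conditional distribution function of $y_{new}$ given the training data. Then
$$
\E\sup_y|Q_n(y)-G(y)|\le\sqrt{\frac{I_n}{2n}}+\frac8{\sqrt n}.
$$
This remains true if $\X_{new}$ is chosen as a function of the training data.
\end{prop}

If $I_n=o(n)$ and the errors are continuous, the coverage given the training data therefore tends to $1-\alpha$ in probability. The value $\mu(\X_{new})$ need not be consistently estimable.

\section{Case studies: sampling learners in specific models}

\subsection{Prediction in linear and Gaussian process models}

Suppose that the errors are $N(0,\sigma^2)$ and that $\mu$ is a Gaussian process or a fixed function. Consider learners for which
\begin{equation}\label{eq:G}
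\Delta_i(f_i)=L_i+s_iZ_i,\qquad W_i:=\Delta_i(\mu)-L_i\sim N(0,s_i^2).
\end{equation}
Here $L_i$ is an affine function of the responses in $\D_{-i}$, the $s_i\ge0$ are constants, and the $Z_i$ are fresh standard normal variables. When $\sigma$ is known, (\ref{eq:G}) holds in three familiar cases.
\begin{itemize}
\item[(i)] The function $\mu$ is a Gaussian process with any kernel, and the learner is its posterior sampler.
\item[(ii)] We have $\mu(\X)=\X^T\beta$ with $\beta$ fixed, and each leave-one-out design matrix $\mathbf X_{-i}$ has full column rank. The learner draws its coefficients from $N(\hat\beta_{-i},\sigma^2(\mathbf X_{-i}^T\mathbf X_{-i})^{-1})$, where $\hat\beta_{-i}$ is the least squares estimate.
\item[(iii)] The function $\mu$ is a centered Gaussian process, and
$$
f_i(\X)=g(\X)+\sum_{j\ne i}w_{ij}(\X)\{y_j+\epsilon_j^*-g(\X_j)\}.
$$
For each fit, $g$ is a fresh copy of $\mu$ and the $\epsilon_j^*$ are fresh $N(0,\sigma^2)$ variables. The weights are arbitrary functions of the covariates.
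\end{itemize}
Case (iii) is a linear learner with a randomized prior function \cite{OAC}. It is also the form taken by a linearized wide network, trained by gradient descent on squared error from a random start \cite{Lee}, with perturbed responses. It need not be a posterior sampler. Condition (\ref{eq:G}) holds because the part of $\Delta_i(f_i)$ that involves $(g,\epsilon^*)$ is an independent copy of $W_i$.

\begin{thm}\label{thm:gauss}
In the Gaussian setting (\ref{eq:G}), for every design and every $\X_{new}$,
$$
\P(y_{new}\in C_\alpha)\ge1-\alpha-3n^{-1/3}.
$$
\end{thm}

In case (ii), this is a frequentist statement for every $\beta$, with no restriction on the leverages beyond the rank condition. It repairs Example~1.

\subsection{Prediction in neural network models}

Let $\{\mu_\theta:\theta\in\Theta\}$ be a model in which $\Theta$ is a compact metric space and $\mu_\theta(\X)$ is continuous in $\theta$ for each $\X$. A ReLU network of any depth and width with weights in $[-1,1]^d$ is an example. Because Theorem~\ref{thm:main} is uniform over priors, it yields a frequentist guarantee. The step from one to the other follows the idea of coverage inducing priors of M\"uller and Norets \cite{MN}.

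\begin{cor}\label{cor:freq}
Let $F$ be known, with a continuous positive density. For every such model, design, $\X_{new}$ and $\alpha$, there is a prior on $\Theta$ whose posterior sampler satisfies
$$
\P_\theta(y_{new}\in C_\alpha)\ge1-2\alpha-\delta_n\qquad\text{for all }\theta\in\Theta,
$$
with the $\delta_n$ of Theorem~\ref{thm:main}.
\end{cor}

Proposition~\ref{prop:eff} also applies to networks. Suppose that the errors are $N(0,\sigma^2)$ and that each $\mu_\theta(\X_i)$, $i\ge1$, is $\Lambda$-Lipschitz in $\theta\in[-1,1]^d$ for the maximum norm. The vectors of training means are then covered by at most $(1+\Lambda\sqrt n/\sigma)^d$ Euclidean balls of radius $\sigma$. The covering bound of \cite{YB} gives $I_n\le d\log(1+\Lambda\sqrt n/\sigma)+1/2$ for every prior. The weights need not be identifiable.

The last example shows that the two forms of homeostasis can act together, when the model is wrong and the test case is not IID.

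\begin{example}
Let $\X=(z,w)$. All training cases have $w=0$, and the pairs $(z_i,y_i)$ are IID from an arbitrary population. The new individual has $w=1$ and response $y^\circ+\tau$. Here $(z_{new},y^\circ)$ is a further draw from that population, and the effect $\tau$ is drawn independently from a known law $H$. Let $f_i(z,w)=\hat\mu_{-i}(z)+\tau_iw$, where $\hat\mu$ is any symmetric learner and the $\tau_i$ are fresh draws from $H$. The $n+1$ triples $(z_i,y_i,\tau_i)$ and $(z_{new},y^\circ,\tau)$ are IID. Adding the third coordinate to each residual in the argument for (\ref{eq:iid}) gives coverage at least $1-2\alpha$. If the $\tau_i$ are replaced by a constant, the coverage tends to zero as $H$ becomes diffuse, provided $k\ge1$.
\end{example}

In unpenalized gradient training, the weights attached to an input that is always zero stay at their random starting values, much like the $\tau_i$. This is a possible explanation of the widening seen in \cite{XZ}. We do not claim that the routine used there is a posterior sampler.

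\section{Conclusion}

Xie and Zheng argued that modeling and inference become essential once the test case is not an IID draw. Our results identify what the Jackknife-plus needs from them. An accurate point estimate is not sufficient, whereas a draw that represents the uncertainty of estimation is, at the levels given above. In the limit, the worst-case miscoverage has order $\alpha\log(1/\alpha)$ for confidence samplers. For $\alpha\le1/2$, it is $2\alpha$ for posterior samplers under a correct prior and a fixed, known, positive error density. It is at most $\alpha$ in the Gaussian setting.

Several limits remain. Theorem~\ref{thm:main} assumes exact sampling and a known error law, and its remainder is too large to be numerically useful at moderate $n$. The prior in Corollary~\ref{cor:freq} is not constructed explicitly, and we give no frequentist bound on the length of its intervals.

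\section*{Supplementary: Proofs}

Let $\E_j$ denote integration over $\epsilon_j$ alone, with the parameter and all other errors held fixed, and let $D_jh=h-\E_jh$. The operators $D_j$ are commuting orthogonal projections in $L^2$. We repeatedly use the following fact. If $R\ge0$ and $\P(R\le t)\le t$ for all $t\in[0,1]$, then every event $A$ satisfies
\begin{equation}\label{eq:half}
\E(R\I_A)\ge\int_0^1\{\P(A)-t\}_+\,dt=\P(A)^2/2 .
\end{equation}

\subsection*{S.1 \, Proof of Theorem 1}

{\bf Lemma A1:} Let $\epsilon_1,\dots,\epsilon_N$ be IID with a positive density $p$, independent of a random parameter $\theta$, and let $Y=a(\theta)+\epsilon\in\mathbb R^N$. Let $g=g(\theta)$ take values in a separable Hilbert space, with $\|g\|^2\le\gamma$, and let $m(Y)=\E(g\mid Y)$. Then
$$
\frac1N\sum_{j=1}^N\E\|D_jm(Y)\|^2\le\gamma\rho_N,\qquad
\rho_N=4\,\E\Big|\frac1N\sum_{j=1}^N\frac{(p*p)(\epsilon_j)}{p(\epsilon_j)}-1\Big|,
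$$
and $\rho_N\to0$. For normal errors, the bound holds with $\rho_N=\sqrt{2/N}$.

\medskip\noindent
{\bf Proof of Lemma A1.} Choose a version of $m$ with $\|m\|^2\le\gamma$ everywhere. Form $Y'$ by adding an independent variable $\zeta$, with density $q$, to one uniformly chosen coordinate of $Y$. The law of the new error vector has density
$$
\bar L=\frac1N\sum_j\frac{(p*q)(\epsilon_j)}{p(\epsilon_j)}
$$
with respect to the old one. Since $\E(g\mid Y,Y')=m(Y)$, Pythagoras' identity gives
\begin{align}
\E\|m(Y)-m(Y')\|^2&=\E\|g-m(Y')\|^2-\E\|g-m(Y)\|^2\nonumber\\
&=\E\{\|g-m(Y)\|^2(\bar L-1)\}\nonumber\\
&\le4\gamma\,\E(\bar L-1)_+=2\gamma\,\E|\bar L-1|.\label{eq:pyth}
\end{align}

Now condition on $\theta$, on the chosen coordinate $j$ and on the other errors. Then $m(Y)=h(\epsilon_j)$ for some function $h$, while $m(Y')$ is a function of $\epsilon_j+\zeta$. Writing var for the mean squared distance from the mean, we see that the conditional expectation of $\|m(Y)-m(Y')\|^2$ is at least
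\begin{equation}\label{eq:gap}
{\rm var}\,h(\epsilon_j)-{\rm var}\,\E\{h(\epsilon_j)\mid\epsilon_j+\zeta\}.
\end{equation}
Take $q=p$. By symmetry, the conditional mean in (\ref{eq:gap}) is also the conditional mean of $\{h(\epsilon_j)+h(\zeta)\}/2$. Its variance is therefore at most $\frac12{\rm var}\,h(\epsilon_j)$; this is the simplest case of \cite{DKS}. The left side of (\ref{eq:pyth}) is thus at least $(2N)^{-1}\sum_j\E\|D_jm(Y)\|^2$, which proves the bound. The summands of $\bar L$ are IID with mean one, so $\rho_N\to0$ by the law of large numbers in $L^1$.

For normal errors of variance $\sigma^2$, take $\zeta\sim N(0,t\sigma^2)$ with $0<t<1$. The maximal correlation of a bivariate normal pair is the absolute value of its correlation. Applied coordinatewise to $h$, this shows that (\ref{eq:gap}) is at least $\frac t{1+t}{\rm var}\,h(\epsilon_j)$. Also ${\rm var}\,\bar L=\{(1-t^2)^{-1/2}-1\}/N$. The bound therefore holds with
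$$
\rho_N=\frac{2(1+t)}t\sqrt{\frac{(1-t^2)^{-1/2}-1}N},
$$
which tends to $\sqrt{2/N}$ as $t\to0$. \qed

\medskip
For any randomized learner, put $c_i=\Delta_i(\mu)+\epsilon_0$ and
$$
P_i=\int F(c_i-\delta)\,\pi_i(d\delta),\qquad
\xi_i=\int\big[\I\{\epsilon_i\le c_i-\delta\}-F(c_i-\delta)\big]\,\pi_i(d\delta).
$$
Write $\bar P$ and $\bar\xi$ for their averages over $i$, and let $Q=Q_n(y_{new})$. Neither $c_i$ nor $\pi_i$ involves $\epsilon_i$. Hence $\E_i\xi_i=0$ and $\E\xi_i^2\le1/4$. By (\ref{eq:key}), given $\mu$ and the errors, the indicators $\I\{V_i\le y_{new}\}$ are independent with means $P_i+\xi_i$. It follows that
\begin{equation}\label{eq:mc}
\E(Q-\bar P)^2\le\frac1{4n}+\E\bar\xi^{\,2}.
\end{equation}
Moreover, if $\E_ih_i=0$ for each $i$, then $\E h_ih_j=\E(D_ih_i)(D_jh_j)=\E(D_jh_i)(D_ih_j)$. Therefore
\begin{equation}\label{eq:var}
\E\Big(\sum_ih_i\Big)^2\le\sum_i\E h_i^2+\sum_i\sum_{j\ne i}\E(D_jh_i)^2 .
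\end{equation}

\noindent
{\bf Lemma A2:} In the setting of Theorem~\ref{thm:main}, $\E(Q-\bar P)^2\le v_n$ for a sequence $v_n\to0$ that depends only on $F$. For normal errors, one may take $v_n=n^{-1/2}$.

\medskip\noindent
{\bf Proof of Lemma A2.} Let $p$ be the density of $F$, and fix $T>0$. For real $\delta$, define an element of the Hilbert space $L^2(F(de)\otimes dc)$ by
$$
g_\delta(e,c)=\big[\I\{e\le c-\delta\}-F(c-\delta)\big]\,\I\{|c-\delta|\le T\}.
$$
Its squared norm is $\gamma_T=\int_{-T}^TF(t)\{1-F(t)\}\,dt$, whatever the value of $\delta$. This is why no bound on the contrasts is needed. Let
$$
m_i(e,c)=\int g_\delta(e,c)\,\pi_i(d\delta),\qquad h_i=m_i(\epsilon_i,c_i)\,\I\{p(\epsilon_0)\le T\}.
$$
Then $\E_ih_i=0$. Using Jensen's inequality in $\delta$ and integrating over $\epsilon_i$ first, we get $\E h_i^2\le1/4$ and
$$
\E(\xi_i-h_i)^2\le\P\{p(\epsilon_0)>T\}+\P(|\epsilon_0|>T)=:r_T .
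$$

For a training index $j\ne i$, the error $\epsilon_j$ enters $h_i$ only through the function $m_i$. Condition on $\mu$ and on all errors except $\epsilon_0$ and $\epsilon_i$. On the event $p(\epsilon_0)\le T$, the pair $(\epsilon_i,c_i)$ has density at most $T$ with respect to $F(de)\otimes dc$. Hence
$$
\E(D_jh_i)^2\le T\,\E\|D_jm_i\|^2 .
$$
For the posterior sampler, $m_i=\E(g_{\Delta_i(\mu)}\mid\D_{-i})$. Lemma~A1 with $N=n-1$, together with (\ref{eq:var}), now gives
$$
(\E\bar\xi^{\,2})^{1/2}\le r_T^{1/2}+\Big(\frac1{4n}+\frac{n-1}n\,T\gamma_T\,\rho_{n-1}\Big)^{1/2}.
$$
The infimum of the right side over $T$ depends only on $F$ and $n$. It tends to zero, because $\rho_{n-1}\to0$ and $r_T\to0$ as $T\to\infty$. With (\ref{eq:mc}), this proves the first claim.

For normal errors, omit both truncations. The factor $T\gamma_T$ is then replaced by $\|p\|_\infty\int F(1-F)=1/(\pi\sqrt2)$. We obtain $\E(Q-\bar P)^2\le1/(2n)+1/(\pi\sqrt n)\le n^{-1/2}$. \qed

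\medskip\noindent
{\bf Proof of Theorem 1.} Given $\D_{-i}$, the contrast $\Delta_i(\mu)$ has law $\pi_i$ and is independent of $\epsilon_0$. So $P_i$ is the continuous conditional distribution function of $c_i$, evaluated at $c_i$, and it is uniform on $(0,1)$. Let $A=\{Q<\alpha/2\}$ and $a=\P(A)$. By (\ref{eq:half}), Lemma~A2 and the Cauchy--Schwarz inequality,
$$
a^2/2\le\E(\bar P\I_A)\le\alpha a/2+\sqrt{av_n}.
$$
If $a>\alpha$, then $(a-\alpha)^{3/2}\le(a-\alpha)\sqrt a\le2\sqrt{v_n}$. Thus $a\le\alpha+(4v_n)^{1/3}$. The same argument applies to $1-Q$ and the $1-P_i$. The coverage bound follows with $\delta_n=4v_n^{1/3}$.

For sharpness, take distinct covariates and fix $0<w<\alpha$ and $t>0$. Let $\mu(\X_{new})$ equal $n^2$ or $-n^2$ with probability $w$ each, and $0$ otherwise. Independently, let the $\mu(\X_i)$, $i\ge1$, be IID $N(0,n^2)$. Then $\D_{-i}$ is independent of $(\mu(\X_{new}),\mu(\X_i))$. The $V_i$ are therefore IID, and each is the sum of a copy of $\mu(\X_{new})$, an independent $N(0,2n^2)$ variable and $\epsilon_i$.

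It follows that $\P(V_i\ge n^2-t)\to w/2<\alpha/2$, and likewise in the lower tail. With probability tending to one, $C_\alpha\subset(-n^2+t,n^2-t)$. The lower limit of the miscoverage is then at least $2w\,\P(|\epsilon_0|<t)$. Let $w\uparrow\alpha$ and $t\to\infty$ along a diagonal sequence. \qed

\subsection*{S.2 \, Proof of Proposition 1}

In (a), condition on the $n-B$ training cases, the draws and the new case. In (b), condition on these training cases, $\mu$ and $\epsilon_0$. In both settings the $B$ events $\{V_i\ge y_{new}\}$ become independent, with probabilities $p_i$.

Each $p_i$ is a conditional survival probability evaluated at a variable having that conditional law. The variable is $y_{new}-f_i(\X_{new})$ in (a), and $\Delta_i(\mu)+\epsilon_0$ in (b). Hence $\P(p_i\le t)\le t$.

Let $S$ count the events that occur, and let $\varphi(j)=(2l-1-j)_+/l\ge\I\{j\le l-1\}$. The function $\hat\varphi(t)=\E\varphi({\rm Bin}(B,t))$ is convex and nonincreasing, because $\varphi$ is. Among sums of $B$ independent Bernoulli variables with a given mean, the binomial maximizes the expectation of every convex function \cite{Hoe}. Therefore
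\begin{align*}
\P(S\le l-1)&\le\E\hat\varphi(\bar p)\le\frac1B\sum_i\E\hat\varphi(p_i)\le\int_0^1\hat\varphi(t)\,dt\\
&=\frac1{B+1}\sum_{j=0}^B\varphi(j)=\frac{2l-1}{B+1}.
\end{align*}
The event on the left is $\{y_{new}>V_{(B+1-l)}\}$. The other side is the same. \qed

\subsection*{S.3 \, Proof of Theorem 2}

{\bf Part (a).} Write $\epsilon_j=F^{-1}(U_j)$, with the $U_j$ IID uniform and independent of $(\mu,F)$. Put $\chi_i=\I\{U_i\ge U_0\}$, $s=1-U_0$ and $\eta=\eta_n/2$. By (\ref{eq:key}), $V_i\ge y_{new}$ whenever $\chi_i=1$ and $\Delta_i(f_i)\ge\Delta_i(\mu)$. Define
$$
A=\Big\{\frac1n\sum_i\chi_iR_i^+\le\frac\alpha2+\eta,\quad\frac1n\sum_i\chi_i\ge s-\eta\Big\}.
$$
Apply Hoeffding's inequality once to the draws and once to the $\chi_i$. This shows that $y_{new}$ lies above $C_\alpha$ with probability at most $\P(A)+2e^{-2n\eta^2}=\P(A)+2n^{-1/2}$.

Condition on $U_0$, with $s>2\eta$. Let $a=\P(A)$ and $a_i=\P(A\mid\chi_i=1)$. The second condition in $A$ gives $sn^{-1}\sum_ia_i\ge(s-\eta)a$. Since $R_i^+$ is independent of $(U_0,U_i)$, inequality (\ref{eq:half}) applies conditionally on $\chi_i=1$. Hence
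$$
\Big(\frac\alpha2+\eta\Big)a\ge\frac1n\sum_i\E(\chi_iR_i^+\I_A)\ge\frac s{2n}\sum_ia_i^2\ge\frac{(s-\eta)^2a^2}{2s}\ge\frac{(s-2\eta)a^2}2 .
$$
So $a\le\min\{1,(\alpha+\eta_n)/(s-\eta_n)\}$. Integrating over $s$ gives $\P(A)\le\eta_n+\psi(\alpha+\eta_n)$ unconditionally. Since $n^{-1/2}\le\eta_n$, each side contributes at most $\psi(\alpha+\eta_n)+3\eta_n$. \qed

\medskip\noindent
{\bf Part (b).} The construction combines a modular sum, a device also used in \cite{BB}, with additive secret sharing \cite{ISN}. Let $m$ be the least positive integer with $24\cdot4^{-m}/m\le\alpha$. Then $m\ge2$, and minimality gives $4^{-m}>\alpha(m-1)/96$. Also $8^m\ge m4^m\ge24/\alpha$, so $m-1\ge\log(1/\alpha)/\log8$. Since $96\log8<200$, it suffices to obtain miscoverage at least $4^{-m}-o(1)$. We take the covariates to be distinct.

\smallskip
{\it Step 1: messages.} Let $J$ be uniform on $\{1,\dots,n\}$ and $U$ uniform on $\{1,\dots,m\}$. Let $\P(K=r)=4^{-r}$ for $1\le r\le m$, with the remaining mass, at least $2/3$, on $K=0$. These three variables are independent. For an integer $h$, let $c(h)\in\{1,\dots,m\}$ be congruent to $U-h$ modulo $m$. Define
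$$
M_h=\begin{cases}
(\text{open},J),& c(h)>K\ge1,\\
(\text{veiled},J-\Xi),&\text{otherwise},
\end{cases}
$$
where $\Xi=0$ if $K=0$, and $\Xi=c(h)+K$ otherwise.

For fixed $h$, the variable $c(h)$ is uniform and independent of $(J,K)$. Let $\Xi'$ have the law of $\Xi$ given that the message is veiled. For an integer $t\ge1$, at most $2r-t+1$ values $c\le r$ satisfy $c+r\ge t$. Hence
\begin{equation}\label{eq:veil}
\P(\Xi'\ge t)\le\frac3{2m}\sum_{r\ge t/2}(2r-t+1)4^{-r}\le\frac{3\cdot2^{-t}}{2m}\sum_{j\ge0}\frac{j+1}{2^{j}}=\frac{6\cdot2^{-t}}m .
\end{equation}
An open message determines $J$. If the message is veiled and $2m<J\le n-2m$, a posterior draw of $J$ given that message has the form $J-\Xi+\Xi'$, with $\Xi'$ drawn afresh.

\smallskip
{\it Step 2: the prior and the error law.} Identify the possible messages with the elements of a finite cyclic group. Consider each pair $(i,\lambda)$, where $1\le i\le n$ and $\lambda=(\lambda_j)_{j\ne i}\in\{1,\dots,m\}^{n-1}$. Split the message $M_{\sum_j\lambda_j}$ into $n-1$ shares indexed by $j\ne i$, uniformly subject to their sum being the message. Do this independently for different pairs. Place share $j$ in the {\it slot} $(j,\lambda_j)$. Encode the contents of slot $(j,c)$ as an integer $z_{jc}\in\{0,\dots,Z-1\}$, for a suitable $Z$. Put $Z'=n^2mZ$ and $b=Z+Z'$. The prior is defined by
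$$
\mu(\X_{new})=(m+1)J,\qquad\mu(\X_j)=\frac14\sum_{c=1}^mz_{jc}b^{-c}.
$$

For the errors, take IID {\it levels} $\ell_0,\dots,\ell_n\in\{1,\dots,m\}$ with $\P(\ell_j\le c)=4^{c-m}$. Take independent $u_{jc}$ uniform on $\{0,\dots,Z'-1\}$, and set
$$
\epsilon_j=-\ell_j+\frac14\sum_{c\ne\ell_j}u_{jc}b^{-c}.
$$
No carries occur in base $b$. Observing $y_j$ thus amounts to observing $\ell_j$, $z_{j\ell_j}$ and the sums $z_{jc}+u_{jc}$ for $c\ne\ell_j$. With probability at least $1-nmZ/Z'=1-1/n$, all these sums lie in $[Z-1,Z'-1]$, where their likelihood does not depend on $z_{jc}$.

On this event, the posterior given $\D_{-i}$ is the prior conditioned on the slots $(j,\ell_j)$, $j\ne i$. These slots contain every share of the pair $(i,(\ell_j)_{j\ne i})$, and they miss at least one share of every other pair. The incomplete sets of shares are uniform and jointly independent of $(J,K,U)$ and of the complete set. The posterior of $J$ is therefore its law given the single message $M_{h_i}$, where $h_i$ is the sum of the training levels other than $\ell_i$.

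\smallskip
{\it Step 3: miscoverage.} Write $f_i(\X_{new})=(m+1)J_i$. By (\ref{eq:key}),
\begin{equation}\label{eq:lb}
V_i-y_{new}<(m+1)(J_i-J)+\ell_0-\ell_i+1/2 .
\end{equation}
For $1\le r\le m$, let
$$
A_r=\Big\{K=r,\ \ell_0\le r,\ U\equiv\sum_{j=1}^n\ell_j\ ({\rm mod}\ m)\Big\}.
$$
These events are disjoint, and each has probability $4^{-m}/m$. On $A_r$, we have $c(h_i)=\ell_i$ for every $i$. Discard the exceptional event of Step 2 and the boundary values of $J$ in Step 1, which have total probability $o(1)$.

If $\ell_i>r$, the message is open, so $J_i=J$ and (\ref{eq:lb}) gives $V_i<y_{new}$. If $\ell_i=c\le r$, the message is veiled. By (\ref{eq:lb}), $V_i\ge y_{new}$ then requires $J_i\ge J$, that is, $\Xi'\ge c+r$. Apply (\ref{eq:veil}) and the law of large numbers to the levels and to the conditionally independent draws. On $A_r$, the fraction of indices with $V_i\ge y_{new}$ is at most $o_p(1)$ plus
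$$
\sum_{c=1}^r4^{c-m}\,\frac{6\cdot2^{-c-r}}m<\frac{12\cdot4^{-m}}m\le\frac\alpha2 .
$$
Since $k/n\to\alpha/2$, summing over $r$ gives $\P(y_{new}>V_{(n+1-k)})\ge4^{-m}-o(1)$.

Finally, convolve the error law with $N(0,s^2)$ to make its density positive. For fixed $n$, the prior and the original error law have finite support. The posteriors therefore converge to those above as $s\to0$. The event $\{y_{new}>V_{(n+1-k)}\}$ is open, so a sufficiently small $s=s_n$ preserves the bound. \qed

\subsection*{S.4 \, Proof of Proposition 2}

For $n$ independent real variables, the expected supremum distance between their empirical distribution function and its mean is at most $4/\sqrt n$. This follows from symmetrization and Doob's $L^2$ inequality. Given the training data, the $V_i$ are independent. We may thus replace $Q_n$ by its conditional mean at a cost of $4/\sqrt n$.

Next replace each leave-one-out posterior of $\vartheta=(\mu,F)$ by the full posterior. By the Pinsker and Jensen inequalities, the expected cost is at most
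$$
\Big\{\frac1{2n}\sum_iI(\vartheta;y_i\mid\D_{-i})\Big\}^{1/2}.
$$
The responses are independent given $\vartheta$, so $I(\vartheta;y_i\mid\D_{-i})\le I(\vartheta;y_i\mid y_1,\dots,y_{i-1})$; cf.\ \cite{XR}. By the chain rule, the sum is at most $I_n$.

What remains is the posterior average of $\hat F_f(y-f(\X_{new}))$, where $\hat F_f$ is the empirical distribution function of the $y_i-f(\X_i)$. The function $G$ is the same average with $\hat F_f$ replaced by the error law drawn together with $f$. The data and a full posterior draw have the same joint law as the data and the truth. The expected distance between the two averages is thus at most $\E\sup_t|\hat F_\mu(t)-F(t)|\le4/\sqrt n$. Every step allows $\X_{new}$ to depend on the training data. \qed

\subsection*{S.5 \, Proof of Theorem 3}

In the notation of S.1, $P_i=\Phi(T_i)$ with $T_i=(\epsilon_0+W_i)/\sqrt{\sigma^2+s_i^2}$. The $T_i$ are jointly Gaussian and marginally standard. Write $T_i=a_i^T\mathbf Z$, with unit vectors $a_i$ and a standard Gaussian vector $\mathbf Z$. The function $\kappa=\Phi'\circ\Phi^{-1}$ is concave, so
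$$
\|\nabla\bar P\|\le\frac1n\sum_i\kappa(P_i)\le\kappa(\bar P).
$$
Hence $\Phi^{-1}(\bar P)$ is a $1$-Lipschitz function of $\mathbf Z$. It is odd, so it has median zero. By the Gaussian isoperimetric inequality \cite{Bor}, such a function exceeds $r\ge0$ with probability at most $\Phi(-r)$. It follows that
\begin{equation}\label{eq:iso}
\P(\bar P<t)\le t\quad\text{and}\quad\P(\bar P>1-t)\le t,\qquad0<t\le1/2 .
\end{equation}

If $s_i>0$, then $\xi_i=\Phi\{(\epsilon_0+W_i-\epsilon_i)/s_i\}-P_i$. Both terms have derivative in $[0,(2\pi s_i^2)^{-1/2}]$ with respect to $W_i$. The coefficients $\omega_{ij}$ of the errors in $W_i$ satisfy $\sigma^2\sum_j\omega_{ij}^2\le s_i^2$. Since an $L$-Lipschitz function of $\epsilon_j$ has variance at most $L^2\sigma^2$,
$$
\sum_{j\ne i}\E(D_j\xi_i)^2\le\frac1{2\pi}.
$$
If $s_i=0$, then $W_i=0$ and this sum vanishes. By (\ref{eq:mc}) and (\ref{eq:var}), $\E(Q-\bar P)^2\le1/n$.

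Put $\eta=n^{-1/3}$. We may assume that $\alpha/2+\eta\le1/2$, since the claim is otherwise trivial. By (\ref{eq:iso}) and Chebyshev's inequality, the miscoverage is at most $\alpha+2\eta+1/(n\eta^2)=\alpha+3n^{-1/3}$. \qed

\subsection*{S.6 \, Proof of Corollary 1}

Assume $k\ge1$, the other case being trivial. Let $M(\theta,\Pi)$ be the miscoverage at $\theta$ of the posterior sampler built from $\Pi$. For fixed training data, the likelihoods are continuous and positive on $\Theta$. Each leave-one-out posterior is therefore weakly continuous in $\Pi$. Given the training data and the draws, the miscoverage is
$$
F\big(V_{(k)}-\mu_\theta(\X_{new})\big)+1-F\big(V_{(n+1-k)}-\mu_\theta(\X_{new})\big),
$$
which is a bounded continuous function of the drawn parameters. By dominated convergence, $\varphi(\Pi,\Pi')=\int M(\theta,\Pi)\,\Pi'(d\theta)$ is continuous in $\Pi$. It is affine in $\Pi'$, and the priors on $\Theta$ form a weakly compact convex set.

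For such a function, Ky Fan's minimax inequality \cite{Fan} provides a $\Pi^*$ with
$$
\sup_{\Pi'}\varphi(\Pi^*,\Pi')\le\sup_\Pi\varphi(\Pi,\Pi).
$$
The right side is at most $2\alpha+\delta_n$ by Theorem~\ref{thm:main}. Taking $\Pi'$ to be the point mass at $\theta$ completes the proof. \qed

\end{document}
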